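# Gumbel Scores and a Random Stack: Solving the Optimal-Transport Watermark at Finite Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The HeavyWater watermark for large language models (LLMs) draws a random table of scores, with one row per token and one column for each of $k$ side-information values. It then couples tokens and side information by optimal transport. Its optimum is understood as $k\to\infty$, yet it is deployed with $k$ far below the vocabulary size. We solve the model exactly for Gumbel scores, for every $k$ and every pair of marginals. The optimal coupling has the same law as a last-in-first-out matching of tokens and side-information values placed in random order around a circle. The expected detection gap is a harmonic number minus an explicit functional of the associated random walk. Up to a sharp additive constant of about $0.42$ nats, it equals the entropy of the next-token distribution with surprisals capped at $\log k$. For large tables with spread-out marginals, the same formula governs lognormal, Gamma and Gaussian scores. The analysis links watermarking to the enumeration of weighted plane trees.

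## 1 Introduction

A distortion-free watermark couples the next token $X$ with side information $S$ that the detector can reproduce. The detector averages a score $f(X,S)$ over the text. In HeavyWater, Tsur et al. [1] fill an $m\times k$ score table with i.i.d. entries once. For each next-token distribution, they then solve an optimal transport (OT) problem on that table. They prove that Gumbel scores recover the Gumbel watermark [2] as $k\to\infty$. Their experiments use $k=1024$, so ten random bits per step serve a vocabulary of tens of thousands of tokens.

**Our goal** *is to determine exactly what this watermark does at finite $k$: which coupling it selects, and how much of the detection gap survives.*

This is a question about a random linear program with arbitrary marginals. For Gumbel scores it has a closed-form answer. The probability that given dual potentials are feasible depends on them through a single scalar. As a result, the probability that a vertex of the transportation polytope is optimal is a product of factorials.

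Our **main contributions** are:

- We find the joint law of the optimal coupling and its dual potentials. The coupling is distributed as the output of a random stack (Proposition 1, Theorem 1).
- We give an exact formula for the expected detection gap for all marginals (Theorem 2).
- We determine the cost of finite side information, including the exact first-order rate at which the gap approaches that of the Gumbel watermark (Theorems 3 and 4).
- We transfer the formula to the other score distributions considered in [1] (Theorem 5).

### Related Works

**Optimal-Transport Watermarks.** Besides its limit theorems, [1] states a finite-$k$ lower bound for two-token distributions. The works [3, 4] study i.i.d. scores with unlimited randomness. In that limit, the identification of the Gumbel transport value with Shannon entropy is classical in discrete choice [5].

**Random Assignment.** For the minimum assignment with exponential costs, Parisi's formula for the mean was proved in [6, 7]. Recent work treats the moment generating function [8] and a central limit theorem [9]. Maximizing unbounded scores is a different regime. There, Lifshits and Tadevosian [10] found the leading order for square matrices, which is $n\log n$ for Gumbel entries. Our formulas are exact and allow arbitrary marginals.

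**Dempster's Polytopes.** The closest precursor comes from multinomial inference. When $P_S$ is uniform and $kP_X$ is an integer vector, the optimal token potentials form Dempster's random polytope [11, 12]. Dempster showed that its coordinate-extreme vertices are Dirichlet, and gave an algorithm for the law of any extremal vertex. Proposition 1 is a calculation in the same spirit for general marginals. The mean in Theorem 3 could also be derived from his Dirichlet laws.

**Weighted Plane Trees.** Kochetkov [13] proved that there are $(m+k-2)!$ bicolored plane trees with given generic vertex weights. We recall a permutation encoding of these trees from Lu and Song [14], and claim no novelty for the counting step in Appendix A.2. To our knowledge, their role as optimal couplings is new, as is Theorem 2. We prove the latter by wall-crossing, a method familiar from double Hurwitz numbers [15].

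## 2 Watermarking Framework

Let $\mathcal X$ be a set of $m$ tokens and $\mathcal S$ a disjoint set of $k$ side-information values. Put $N=m+k$. Write $p=P_X$ and $q=P_S$, discarding elements of probability zero. Logarithms are natural, $H$ is Shannon entropy, $\gamma$ is Euler's constant, and $h_n=\sum_{j=1}^n1/j$, with $h_0=0$.

Except in Section 5, the scores are $f(x,s)=-\log\xi_{xs}$ with $\xi_{xs}$ i.i.d. $\mathrm{Exp}(1)$. They are therefore standard Gumbel, with mean $\gamma$. Let $\Pi(p,q)$ be the set of couplings. The optimal score and the *detection gap* are

$$V(p,q)=\max_{\pi\in\Pi(p,q)}\sum_{x,s}\pi_{xs}f(x,s),\qquad D(p,q)=V(p,q)-\sum_{x,s}p_xq_sf(x,s).$$

The maximizer $\pi^*$ is almost surely unique. We write $\bar D=\mathbb ED=\mathbb EV-\gamma$, where the expectation is over the table. Linear programming duality gives

$$V(p,q)=\min\{\langle p,\alpha\rangle+\langle q,\beta\rangle:\ \alpha_x+\beta_s\ge f(x,s)\text{ for all }x,s\}.\tag{1}$$

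In particular, $V$ is concave in $(p,q)$ and Lipschitz with constant $O(\max|f|)$.

**Definition 1 (Generic marginals).** The pair $(p,q)$ is *generic* if $p(A)\ne q(B)$ for all nonempty proper subsets $A\subset\mathcal X$ and $B\subset\mathcal S$.

The support of a vertex of $\Pi(p,q)$ is a forest, and each of its components has equal $p$-mass and $q$-mass. For generic marginals it is thus a spanning tree on $\mathcal X\cup\mathcal S$. Let $\mathcal T(p,q)$ be the set of these trees, let $d_v$ be the degree of $v$ in a given tree, and let $T^*$ be the support of $\pi^*$.

**Limitations.** We analyze exact OT on the raw table, as the theory in [1] does. We do not model Sinkhorn regularization, rescaling of rows, or hashing. Our exact formulas treat $p$ as independent of the table. Corollary 1 allows $p$ to depend on it.

## 3 The Optimal Coupling as a Random Stack

We begin with the joint law of the primal and dual solutions.

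**Proposition 1.** *Let $(p,q)$ be generic. For every $T\in\mathcal T(p,q)$,*

$$\Pr(T^*=T)=\frac{\prod_v(d_v-1)!}{(N-2)!}.\tag{2}$$

*Conditionally on $T^*=T$,*

$$\xi_{xs}=Z\theta_x\eta_s+\mathbf 1_{\{xs\notin T\}}\,\xi'_{xs},$$

*where $Z\sim\mathrm{Gamma}(N-1)$, $\theta\sim\mathrm{Dirichlet}((d_x)_{x\in\mathcal X})$, $\eta\sim\mathrm{Dirichlet}((d_s)_{s\in\mathcal S})$ and $\xi'_{xs}\sim\mathrm{Exp}(1)$ are all independent. Moreover, $e^{-V}=Z\prod_x\theta_x^{p_x}\prod_s\eta_s^{q_s}$.*

The proof is in Appendix A.1. The numerator in (2) counts the plane embeddings of $T$. The watermark thus selects a uniformly random weighted plane tree, and summing (2) recovers Kochetkov's count. This suggests describing $\pi^*$ without any optimization.

**Definition 2 (Stack coupling).** List the $N$ elements of $\mathcal X\cup\mathcal S$ in uniformly random order. Give token $x$ the step $+p_x$ and value $s$ the step $-q_s$. Let $Y_r$ be the sum of the first $r$ steps, so that $Y_0=Y_N=0$.

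Read the list cyclically, starting just after a minimum of $Y$. Each token $x$ pushes mass $p_x$ onto a stack, and each value $s$ pops mass $q_s$ from the top. Let $\pi^{\mathsf{stack}}_{xs}$ be the mass of $x$ that $s$ pops.

The stack is empty at every global minimum of $Y$, so the choice among tied minima does not matter.

**Theorem 1 (Law of the Watermark).** *For all marginals $p$ and $q$, the couplings $\pi^*$ and $\pi^{\mathsf{stack}}$ have the same law.*

The proof is in Appendix A.2. Any statistic of the coupling can therefore be simulated without a table or an OT solver. For example, the entropy $H(X\mid S)$ left to the sampler can be simulated in $O(m+k)$ operations.

## 4 The Detection Gap at Finite Side Information

The same random walk determines the expected gap.

**Theorem 2 (Exact Detection Gap).** *For $N\ge3$ and all marginals $p$ and $q$,*

$$\bar D(p,q)=h_{N-3}-\frac{N(N-1)(N-2)}{4}\sum_{r=2}^{N-2}\frac{\mathbb E|Y_r|}{r(r-1)(N-r)(N-r-1)}.\tag{3}$$

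The proof is in Appendix A.3. The function $\bar D$ is piecewise affine and bends only where $p(A)=q(B)$. The size of the bend depends only on $|A|+|B|$, because the law of $Z$ in Proposition 1 does not depend on the marginals.

**Uniform Side Information.** For the rest of this section, $q$ is uniform, as in [1]. When the token probabilities are multiples of $1/k$, the whole law of $V$ takes a product form.

**Theorem 3 (Product Formula).** *Suppose each $n_x=kp_x$ is an integer. Then, for $t\ge0$,*

$$\mathbb E\,e^{-ktV}=\frac{k!\,\Gamma(1+t)^k}{\Gamma(k(1+t)+1)}\prod_x\frac{\Gamma(n_x(1+t)+1)}{n_x!}.\tag{4}$$

*In particular, $\bar D=h_k-\sum_xp_xh_{n_x}$.*

The mean is the entropy $\log k-\sum_xp_x\log n_x$ with logarithms replaced by harmonic numbers. The next result quantifies the loss for every $p$.

**Theorem 4 (Cost of Finite Side Information).**

*(a) For all $m$, $k$ and $p$,*

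$$\Big|\bar D-\sum_xp_x\log\min\{1/p_x,\,k\}\Big|\le1-\gamma,$$

*and no smaller constant is valid.*

*(b) For fixed $p$ with support size $m$, as $k\to\infty$,*

$$\bar D=H(p)-\frac{m-1}{2k}+O(k^{-2}).$$

The objective in [1] is the worst case over $\mathcal P_\lambda=\{p:\max_xp_x\le\lambda\}$ for one realized table. To bound it, let $\Lambda$ be the piecewise linear interpolation of $j\mapsto jh_j$, and set

$$\underline H_k(p)=h_k-\frac1k\sum_x\Lambda(kp_x).$$

**Corollary 1 (Worst-Case Gap).** *Let $\lambda\in[1/m,1)$, $J=\lceil1/\lambda\rceil$, and $p_\lambda=(\lambda,\dots,\lambda,1-(J-1)\lambda)$. For $\delta\in(0,1)$ put $\ell=\log(2m^J/\delta)$. With probability at least $1-\delta$,*

$$\min_{p\in\mathcal P_\lambda}D(p,q)\ge\underline H_k(p_\lambda)-2\pi\sqrt{\frac{\ell}{3k}}-\frac{\ell}{k}.$$

These results are proved in Appendices A.4–A.6.

## 5 Heavy-Tailed Score Distributions

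Let $P_F$ be a score distribution with quantile function $Q_F$, and put $b(t)=Q_F(e^{-1/t})$. We assume:

1. For some function $a>0$ and all $u>0$, we have $(b(tu)-b(t))/a(t)\to\log u$ as $t\to\infty$.
2. For some constant $C_0$ and all $w>0$, we have $b(1/w)\ge-C_0(1+\sqrt w)$.

The first condition says that $P_F$ is in the Gumbel max-domain of attraction [16]. The second says that its lower tail is sub-Gaussian. The lognormal, Gamma and Gaussian distributions satisfy both. Write $V_F$ for the optimal score with i.i.d. $P_F$ entries.

**Theorem 5 (Universality).** *Fix $C$. As $N\to\infty$, uniformly over marginals with all $p_x,q_s\le C/N$,*

$$\mathbb EV_F(p,q)=b(N)+a(N)\big(\gamma+\bar D(p,q)-\log N+o(1)\big),$$

*where $\bar D$ is given by (3).*

**Corollary 2.** *Let $p$ and $q$ be uniform, with $m/N\to\rho\in(0,1)$. Then*

$$\frac{\mathbb EV_F-b(N)}{a(N)}\longrightarrow2\gamma-\frac1{2\rho(1-\rho)}\sum_{r\ge2}\frac{\mathbb E|\mathrm{Bin}(r,\rho)-r\rho|}{r(r-1)}.$$

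*The limit is differentiable at every irrational $\rho$ and has a corner at every rational $\rho$.*

The proofs are in Appendices A.7 and A.8. In this regime, the choice of score distribution affects only the location $b(N)$ and the scale $a(N)$.

## 6 Numerical Examples

The values below are evaluations of our formulas. We ran no experiments on language models.

**Small Tables.** For uniform marginals with $m=k=2$, the gap is $\frac14|L_1-L_2|$, where $L_1,L_2$ are independent standard logistic variables. Its mean is $1/2$, as (3) gives. For $m=k=3$ we have $\mathbb E|Y_2|=\mathbb E|Y_4|=4/15$ and $\mathbb E|Y_3|=2/5$. Then (3) gives $5/6=h_3-1$, in agreement with Theorem 3.

**The Deployed Size.** Take $k=1024$ and $p$ uniform on $m$ tokens. The last column uses Theorem 3 with rows and columns exchanged.

| $m$ | 2 | 32 | 256 | 1024 | 32768 |
|---|---|---|---|---|---|
| Gap as $k\to\infty$ | 0.6931 | 3.4657 | 5.5452 | 6.9315 | 10.3972 |
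| Gap at $k=1024$ | 0.6927 | 3.4507 | 5.4258 | 6.5092 | 6.9159 |

## 7 Conclusion

With Gumbel scores, the OT watermark is exactly solvable at every table size. One random walk describes both its coupling and its expected detection gap. The solution shows that a short side-information alphabet loses little on concentrated next-token distributions, and that the gap saturates at $\log k$ on diffuse ones. We do not know an exact solution for the Sinkhorn-regularized problem, or a limit law for $V$ under general marginals.

## Appendix A: Proofs for Sections 3–5

For $U\subseteq\mathcal X\cup\mathcal S$, put $y(U)=p(U\cap\mathcal X)-q(U\cap\mathcal S)$. We use the following fact twice.

**Cut rule.** A spanning tree $T$ supports a unique real matrix with marginals $(p,q)$. Its entry on the edge $xs$ is $y(U)$, where $U$ is the component of $x$ in $T-xs$.

### A.1 Proof of Proposition 1

Fix $T\in\mathcal T(p,q)$ and a value $s_0$. The equations

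$$\log\xi_{xs}=a_x+b_s\quad(xs\in T),\qquad b_{s_0}=0,$$

define a linear bijection between the $N-1$ variables $\log\xi_{xs}$ and the $N-1$ free variables $(a,b)$. Rooting $T$ at $s_0$ makes this map triangular with unit diagonal.

Let $\theta\propto e^a$ and $\eta\propto e^b$ be probability vectors, and let $z=(\sum_xe^{a_x})(\sum_se^{b_s})$. Then $\xi_{xs}=z\theta_x\eta_s$ on $T$. The standard simplex Jacobians are

$$\prod_{s\ne s_0}db_s=\frac{d\eta}{\prod_s\eta_s},\qquad\text{and, for fixed }b,\qquad\prod_xda_x=\frac{dz}{z}\frac{d\theta}{\prod_x\theta_x}.$$

Multiplying by $\prod_T\xi_{xs}$ gives

$$\prod_{xs\in T}d\xi_{xs}=z^{N-2}\prod_x\theta_x^{d_x-1}\prod_s\eta_s^{d_s-1}\,dz\,d\theta\,d\eta.$$

Off the tree, put $\xi'_{xs}=\xi_{xs}-z\theta_x\eta_s$. By complementary slackness in (1), $T$ is optimal exactly when every $\xi'_{xs}\ge0$. Since $\sum_{x,s}z\theta_x\eta_s=z$, the density $e^{-\sum\xi}$ equals $e^{-z}e^{-\sum\xi'}$. The law of the table, restricted to $\{T^*=T\}$, is therefore

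$$z^{N-2}e^{-z}\,dz\cdot\prod_x\theta_x^{d_x-1}\,d\theta\cdot\prod_s\eta_s^{d_s-1}\,d\eta\cdot\prod_{xs\notin T}e^{-\xi'_{xs}}\,d\xi'_{xs}.\tag{A.1}$$

The degrees on each side sum to $N-1$. The total mass of (A.1) is thus $\Gamma(N-1)\prod_v\Gamma(d_v)/\Gamma(N-1)^2$, which is (2). The product form gives the conditional law. Summing $-\log(z\theta_x\eta_s)$ against $\pi^*$ gives the formula for $V$. ∎

### A.2 Proof of Theorem 1

Call an ordering an *excursion* if $Y_r>0$ for $0<r<N$.

**Lemma 1.** *Let $T$ be a bipartite tree with positive edge masses, and let each vertex weigh the sum of its edge masses. For each edge $xs$, at least $\prod_v(d_v-1)!$ excursions begin with $x$, end with $s$, and have these masses as their stack coupling.*

*Proof.* We induct on the number of edges. Let $c$ be the mass of $xs$. Delete this edge and lower the weights of $x$ and $s$ by $c$. This leaves trees $T_x\ni x$ and $T_s\ni s$.

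If $T_x$ is a single vertex, take the one-letter word $x$. Otherwise, apply the induction hypothesis to each of the $d_x-1$ edges of $T_x$ at $x$. Different edges give different last letters. In both cases we obtain $\prod_{v\in T_x}(d_v-1)!$ words that begin with $x$ and produce $T_x$, where degrees are taken in $T$. In the same way we obtain $\prod_{v\in T_s}(d_v-1)!$ words that end with $s$ and produce $T_s$.

Concatenate one word of each kind and restore the weights. All proper partial sums are now at least $c$. The bottom mass $c$ of $x$ stays on the stack until $s$ pops it, and all other pops are unchanged. Distinct pairs of words give distinct excursions. ∎

Suppose $(p,q)$ is generic. Then $Y_0,\dots,Y_{N-1}$ are distinct, so exactly one rotation of each ordering is an excursion. The stack coupling therefore comes from a uniform choice among $(N-1)!$ excursions. Applying Lemma 1 to the $N-1$ edges of $T\in\mathcal T(p,q)$ gives

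$$\Pr(\pi^{\mathsf{stack}}\text{ has support }T)\ge\frac{(N-1)\prod_v(d_v-1)!}{(N-1)!}=\Pr(T^*=T).$$

The right-hand sides sum to one, so equality holds for every $T$.

For arbitrary marginals, approximate by generic ones. For a fixed table with a unique optimum, the optimal couplings converge, by compactness and continuity of $V$. For a fixed ordering, the stack coupling is continuous on each closed set of marginals where a given index minimizes $Y$. The definitions agree on overlaps, so it is continuous everywhere. The equality in law passes to the limit. ∎

### A.3 Proof of Theorem 2

**Step 1: Rewriting the formula.** Let $\mathrm B$ be the beta function and $\kappa_r=\mathrm B(r-1,N-r-1)$. Then

$$\binom Nr\kappa_r=\frac{N(N-1)(N-2)}{r(r-1)(N-r)(N-r-1)}.$$

The right side of (3) is therefore

$$R(p,q)=h_{N-3}-\frac14\sum_{2\le|U|\le N-2}\kappa_{|U|}\,|y(U)|.\tag{A.2}$$

Write $A=U\cap\mathcal X$ and $B=U\cap\mathcal S$. We claim that also

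$$R(p,q)=\frac12\sum_{2\le|U|\le N-2}\kappa_{|U|}\big[\min\{p(A),q(B)\}-p(A)q(B)\big].\tag{A.3}$$

For a uniform $r$-subset $U$, both $p(A)$ and $q(B)$ have mean $r/N$, and their product has mean $\frac{r(r-1)}{N(N-1)}$. The bracket thus has mean $\frac{r(N-r)}{N(N-1)}-\frac12\mathbb E|Y_r|$. The first term contributes

$$\frac12\sum_{r=2}^{N-2}\Big(\frac1{r-1}+\frac1{N-r-1}\Big)=h_{N-3},$$

which proves (A.3).

By (A.3), $R$ vanishes when $p$ or $q$ is a point mass. So does $D$. We may therefore assume $m,k\ge2$.

**Step 2: Chambers.** In the product of the open simplices, call $\{y(U)=0\}$ a *wall* when $A$ and $B$ are nonempty and proper. For any other nonempty proper $U$, the function $y(U)$ has constant nonzero sign.

Two sets define the same wall only if they are equal or complementary. Indeed, their functions $y$ must be proportional. At pairs of point masses, $y(U)$ takes the values $-1,0,1$, so the factor is $\pm1$. The value $1$ is taken exactly on $A\times B^c$, which determines $U$.

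The walls cut the product into chambers. By the cut rule, $\mathcal T(p,q)$ is constant on a chamber, and each vertex is affine in $(p,q)$. The optimality condition for a tree in A.1 does not involve $(p,q)$. Hence $\bar D$ is affine on each chamber. By (A.2), so is $R$.

**Step 3: Crossing a wall.** Let $(p,q)$ lie on the wall of $U=A\cup B$ and on no other wall. Choose a direction $(\dot p,\dot q)$ with $\sum\dot p_x=\sum\dot q_s=0$ and $\dot p(A)-\dot q(B)=1$. By (1), the left and right derivatives of $V$ are the maximum and minimum of $\langle\dot p,\alpha\rangle+\langle\dot q,\beta\rangle$ over optimal duals. Let $W$ be their difference.

After normalization, the transport problems on $A\times B$ and $A^c\times B^c$ are generic, since otherwise $(p,q)$ would lie on a second wall. Apply Proposition 1 to both. We obtain independent variables

$$Z_1\sim\mathrm{Gamma}(|U|-1),\qquad Z_2\sim\mathrm{Gamma}(N-|U|-1).$$

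We also obtain $\theta$, summing to one on each of $A$ and $A^c$, and $\eta$, summing to one on each of $B$ and $B^c$.

Adding a constant to $\alpha$ and subtracting it from $\beta$ changes nothing. Up to this shift, the duals that are tight on both block-optimal trees form a family indexed by $c>0$:

$$e^{-\alpha_x}=\begin{cases}cZ_1\theta_x,&x\in A,\\ Z_2\theta_x,&x\notin A,\end{cases}\qquad e^{-\beta_s}=\begin{cases}\eta_s/c,&s\in B,\\ \eta_s,&s\notin B.\end{cases}$$

Let $M_1$ and $M_2$ be the minima of $\xi_{xs}/(\theta_x\eta_s)$ over $A\times B^c$ and $A^c\times B$, respectively. Given the diagonal blocks, they are independent $\mathrm{Exp}(1)$ variables, because in each case the rates sum to one. The dual indexed by $c$ is feasible exactly when

$$Z_2/M_2\le c\le M_1/Z_1.\tag{A.4}$$

If this interval is nonempty, the union of the two block optima is optimal. By complementary slackness, (A.4) then describes all optimal duals. Along the family, $\langle\dot p,\alpha\rangle+\langle\dot q,\beta\rangle$ equals a constant minus $\log c$. So $W$ is the logarithmic length of the interval.

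If the interval is empty, the optimal coupling is not block diagonal, since otherwise an optimal dual would belong to the family. The only nontrivial sets with $y=0$ are $U$ and its complement, so the optimal support is connected. The optimal dual is then unique up to the shift, and $W=0$.

In both cases, $W=\int_0^\infty\mathbf 1\{c\text{ satisfies (A.4)}\}\,dc/c$. The Laplace transform of the gamma distribution gives

$$\mathbb EW=\int_0^\infty(1+c)^{-(|U|-1)}(1+1/c)^{-(N-|U|-1)}\,\frac{dc}c=\kappa_{|U|}.$$

The Lipschitz constant of $V$ is integrable, so expectation commutes with one-sided differentiation. The slope of $\bar D$ therefore drops by $\kappa_{|U|}$ across the wall. In (A.2), the terms for $U$ and its complement together produce the same drop.

**Step 4: Gluing.** The continuous function $\bar D-R$ has the same affine expression on any two adjacent chambers. It is therefore affine on the whole product of simplices. It is invariant under permutations of $p$ and of $q$, so it is constant. By Step 1 and continuity, the constant is zero. ∎

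### A.4 Proof of Theorem 3

Fix $0<\varepsilon<1/(mk)$ and put $p^\varepsilon=p+\varepsilon(1-m,1,\dots,1)$. For nonempty proper $A$, the number $p^\varepsilon(A)$ is not a multiple of $1/k$. Hence $(p^\varepsilon,q)$ is generic.

Root every spanning tree at token $1$. We claim that $T\in\mathcal T(p^\varepsilon,q)$ exactly when every token $x$ has $n_x$ children.

Consider the edge from a vertex to its parent, and let $i\le m-1$ count the tokens in that vertex's subtree. By the cut rule, its mass is $j/k-i\varepsilon$ if the vertex is in $\mathcal S$, and $j/k+i\varepsilon$ if it is a token. Here $j$ is an integer.

Suppose $T$ is feasible. In the first case the mass lies in $(0,1/k]$, so $j=1$. In the second it lies in $(0,1/k)$, because the parent has another edge, so $j=0$. Setting $\varepsilon=0$ in the marginal equation at $x$ shows that $x$ has $n_x$ children. Conversely, these child counts force the same values of $j$, and then all masses are positive. This proves the claim.

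A feasible tree thus consists of a partition of $\mathcal S$ into sets $S_x$ of sizes $n_x$, together with a parent in $\mathcal S$ for each $x\ne1$. The induced parent map on tokens must be a tree rooted at $1$. We have $d_x=n_x+\mathbf 1_{\{x\ne1\}}$, and $d_s-1$ counts the tokens with parent $s$. For a fixed partition, Cayley's formula gives

$$\sum_T\prod_s\eta_s^{d_s-1}=\eta(S_1)\Big(\sum_x\eta(S_x)\Big)^{m-2}=\eta(S_1).$$

Integrate $e^{-ktV}$ against (A.1), sum over trees, and let $\varepsilon\to0$. Dominated convergence applies because $e^{-V}\le\max\xi_{xs}$. We get

$$\mathbb Ee^{-ktV}=\frac{k!}{\prod_xn_x!}\,\Gamma(N-1+kt)\int\theta_1^{-1}\prod_x\theta_x^{n_x(1+t)}\,d\theta\int\eta(S_1)\prod_s\eta_s^t\,d\eta.$$

The two integrals equal

$$\frac{\prod_x\Gamma(n_x(1+t)+1)}{n_1(1+t)\,\Gamma(N-1+kt)}\qquad\text{and}\qquad\frac{n_1(1+t)\,\Gamma(1+t)^k}{\Gamma(k(1+t)+1)}.$$

This proves (4). For the mean, differentiate at $t=0$ and use $\psi(n+1)=h_n-\gamma$, where $\psi$ is the digamma function. ∎

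### A.5 Proof of Theorem 4

**Rounding.** The vector $kp$ is a convex combination of integer vectors with sum $k$ and coordinates in $\{\lfloor kp_x\rfloor,\lceil kp_x\rceil\}$. Concavity and Theorem 3 therefore give $\bar D\ge\underline H_k(p)$.

**Part (a).** On $[j,j+1]$ we have $\Lambda(u)=u(h_j+1)-j$. For $j\ge1$, the inequality $h_j-j/u\le\log u$ holds at $u=j$, and comparing derivatives extends it to $u\ge j$. Hence $\Lambda(u)\le u(1+\log\max\{u,1\})$. Together with $h_k\ge\log k+\gamma$, this proves the lower bound.

For the upper bound, call $x$ *heavy* if $p_x>1/k$. Set $\alpha_x=\log(1/p_x)$ for heavy tokens and $\alpha_x=\max_sf(x,s)$ for the others. Set

$$\beta_s=\sum_{x\text{ heavy}}(f(x,s)-\alpha_x)_+.$$

This pair is feasible in (1). We have $\mathbb E(f-u)_+\le e^{-u}$ and $\mathbb E\max_sf(x,s)=\gamma+\log k$. Therefore

$$\mathbb EV\le\sum_{x\text{ heavy}}p_x\big(1+\log(1/p_x)\big)+\sum_{x\text{ not heavy}}p_x(\gamma+\log k),$$

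which gives the upper bound. For sharpness, take $m=k$ and $p$ uniform. Then $\bar D-\log k=h_k-1-\log k\to\gamma-1$.

**Part (b).** Use $h_j=\log j+\gamma+\frac1{2j}+O(j^{-2})$ in Theorem 3. This gives the expansion uniformly at points of $k^{-1}\mathbb Z^m$ in a fixed small neighborhood of $p$ in the simplex. Rounding moves a point by $O(1/k)$ with mean zero, and $H$ is smooth near $p$. So the expansion holds as a lower bound at every point near $p$.

For the upper bound, choose a lattice point $p'$ within $O(1/k)$ of $p$. Concavity gives $\bar D(p)\le2\bar D(p')-\bar D(2p'-p)$. The result follows from $2H(p')-H(2p'-p)=H(p)+O(k^{-2})$. ∎

### A.6 Proof of Corollary 1

The logarithm of (4) has second derivative

$$k\psi'(1+t)+\sum_xn_x^2\,\psi'(n_x(1+t)+1)-k^2\psi'(k(1+t)+1).$$

The function

$$u\,\psi'(u+1)=\int_0^\infty e^{-\tau}\frac{\tau/u}{e^{\tau/u}-1}\,d\tau$$

increases in $u$. The last two terms therefore sum to at most zero, and the second derivative is at most $k\pi^2/6$ for $t\ge0$.

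By rounding, concavity of $V$, and convexity of the exponential, every $p$ satisfies

$$\mathbb E\exp\{-kt(V-\gamma-\underline H_k(p))\}\le e^{k\pi^2t^2/12}\qquad(t\ge0).$$

Thus $V\ge\gamma+\underline H_k(p)-\pi\sqrt{\ell/(3k)}$, except with probability $e^{-\ell}$. The concave function $V$ attains its minimum over $\mathcal P_\lambda$ at an extreme point. These are the at most $m^J$ placements of $p_\lambda$ in the vocabulary.

For the null score, when $0\le t<1$,

$$\log\mathbb Ee^{t(f-\gamma)}=\sum_{r\ge2}\frac{\zeta(r)t^r}r\le\frac{\pi^2t^2}{12(1-t)}.$$

By Bernstein's inequality, a row mean exceeds $\gamma+\pi\sqrt{\ell/(3k)}+\ell/k$ with probability at most $e^{-\ell}$. The null score is a convex combination of row means. A union bound over the extreme points and the $m$ rows completes the proof. ∎

### A.7 Proof of Theorem 5

Realize the scores as $b(1/\xi_{xs})=b(N)+a(N)g_N(N\xi_{xs})$, where

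$$g_N(w)=\frac{b(N/w)-b(N)}{a(N)}.$$

The function $g_N$ is nonincreasing, and it converges locally uniformly to $-\log w$.

We use two standard consequences of assumption 1 [16, Appendix B.2]. First, $a$ is slowly varying, so $1/a(N)=O(N^{1/4})$. Second, there is a $t_0$ such that $|g_N(w)|=O(\max\{w,1/w\}^{1/4})$, uniformly over $N\ge t_0$ and $w\le N/t_0$.

For $w>N/t_0$, monotonicity and assumption 2 give $|b(N/w)-b(t_0)|=O(\sqrt{w/N})$. Also $g_N(N/t_0)=O(N^{1/4})$. Hence $|g_N(w)|=O(N^{-1/4}\sqrt w)$ in that range.

Put $\phi(w)=w^{-1/2}\mathbf 1_{\{w<1\}}$. Combining these bounds with local uniform convergence, there are $\epsilon_N\to0$ such that

$$|g_N(w)+\log w|\le\epsilon_N\big(\sqrt w+\phi(w)\big)\qquad\text{for all }w>0.\tag{A.5}$$

By continuity we may assume generic marginals, after enlarging $C$. Put $w_{xs}=N\xi_{xs}$ and $\tilde w_{xs}=NZ\theta_x\eta_s$, using Proposition 1. Then $\tilde w\le w$, with equality on the support of $\pi^*$. Every coupling $\pi$ satisfies

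$$-\sum\pi_{xs}\log\tilde w_{xs}=V-\log N.$$

By Cauchy–Schwarz,

$$\sum\pi_{xs}\sqrt{\theta_x\eta_s}\le\sqrt{\langle p,\theta\rangle\langle q,\eta\rangle}\le C/N.$$

Since also $\pi_{xs}\le C/N$, every coupling satisfies

$$\sum\pi_{xs}\big(\sqrt{\tilde w_{xs}}+\phi(w_{xs})\big)\le K:=C\sqrt{Z/N}+\frac CN\sum_{x,s}\phi(w_{xs}).$$

We have $\mathbb EZ=N-1$ and $\mathbb E\phi(w_{xs})\le2/N$, so $\mathbb EK\le2C$.

For the lower bound, use the coupling $\pi^*$. By (A.5),

$$\sum\pi^*_{xs}\,g_N(w_{xs})\ge V-\log N-\epsilon_NK.$$

For the upper bound, put $u=\min\{w,\max\{\tilde w,1\}\}$ entrywise. Then $\tilde w\le u\le w$, $\sqrt u\le1+\sqrt{\tilde w}$, and $\phi(u)=\phi(w)$. Hence

$$g_N(w)\le g_N(u)\le-\log\tilde w+\epsilon_N\big(1+\sqrt{\tilde w}+\phi(w)\big).$$

Summing against any coupling gives at most $V-\log N+\epsilon_N(1+K)$. Taking expectations in both bounds proves the theorem. ∎

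### A.8 Proof of Corollary 2

Let $I_r$ be the number of tokens among the first $r$ elements. Then $Y_r=\frac N{mk}(I_r-rm/N)$. The variable $I_r$ is hypergeometric, has variance at most $r/4$, and converges in law to $\mathrm{Bin}(r,\rho)$.

The terms for $r$ and $N-r$ in (3) are equal. For $r\le N/2$ they are $O(r^{-3/2})$, including the prefactor. Dominated convergence, the limit $h_{N-3}-\log N\to\gamma$, and Theorem 5 give the stated limit.

Put $\mu_r(\rho)=\mathbb E|\mathrm{Bin}(r,\rho)-r\rho|$. De Moivre's formula states that

$$\mu_r(\rho)=2(j+1)\binom r{j+1}\rho^{j+1}(1-\rho)^{r-j},\qquad j=\lfloor r\rho\rfloor.$$

On each smooth piece, the logarithmic derivative is at most $1/(\rho(1-\rho))$ in absolute value. Since $\mu_r\le\sqrt r/2$, the continuous function $\mu_r$ is $O(\sqrt r)$-Lipschitz on compact subintervals of $(0,1)$. One-sided derivatives of the series can therefore be taken term by term.

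The derivative of $\mu_r$ jumps exactly when $r\rho$ is an integer, and the jump is $2r\Pr(\mathrm{Bin}(r,\rho)=r\rho)>0$. This never happens for irrational $\rho$. For rational $\rho$ it happens for some $r$, and all jumps have the same sign. ∎
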